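\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathtt{T}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\title{The reach of robust standard errors:\\ exact conditions for regression with thick tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heteroskedasticity robust standard errors are usually justified by assuming four moments, which financial data may not have. This paper gives necessary and sufficient conditions for i.i.d.\ data. The robust $t$-ratio for a thick tailed predictor is asymptotically standard normal if and only if the predictor and its product with the error are both in the domain of attraction of the normal law, the product having mean zero. In any dimension, and with no moment assumptions, the robust statistic which imposes the null is asymptotically chi-squared if and only if the score has mean zero and is in the generalized domain of attraction of the normal law. This second result also settles the converse problem for the multivariate Student statistic, which Gin\'{e} and G\"{o}tze solved for symmetric laws.
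\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $Y_j$ is an outcome and $X_j\in\mathbb{R}^k$ holds the predictors, including any intercept. Fix the coefficient $\beta$ under test. Write $U_j=Y_j-X_j\T\beta$ for the error, $\xi_j=X_jU_j$ for the ``score'' and
\[
S_n=\sum_{j=1}^n\xi_j,\qquad \Omega_n=\sum_{j=1}^n\xi_j\xi_j\T,\qquad M_n=\sum_{j=1}^nX_jX_j\T .
\]
Least squares gives $\widehat\beta=\beta+M_n^{-1}S_n$ and residuals $\widehat U_j$. Following Eicker (1967) and White (1980), its variance is estimated by
\[
\widehat V_n=M_n^{-1}\widehat\Omega_nM_n^{-1},\qquad \widehat\Omega_n=\sum_{j=1}^n\widehat U_j^2X_jX_j\T .
\]
Inference then uses a $t$-ratio, say for the last coefficient, a Wald statistic, or a score statistic which imposes the null:
\[
\widehat T_n=\frac{\widehat\beta_k-\beta_k}{(\widehat V_n)_{kk}^{1/2}},\qquad
W_n=S_n\T\widehat\Omega_n^{-1}S_n,\qquad Q_n=S_n\T\Omega_n^{-1}S_n .
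\]
I ask which laws of $(X_1,Y_1)$ give these statistics their textbook $N(0,1)$ and $\chi_k^2$ limits.

The question comes from Shephard (2020). He notes that White's theorem assumes four moments for the predictors, while asset returns appear to have two but not four. He concludes that robust standard errors lack credibility in finance, and proposes an estimator which downweights large predictors. A sufficient condition, however, cannot tell us where a method fails. That takes a necessary one.

The answers involve one class of laws, $\N$, defined in Section \ref{s:class}. For a nonconstant scalar it is the domain of attraction of the normal law, so a tail of order $x^{-\nu}$ belongs to it exactly when $\nu\ge2$. Write $\N_0$ for the members with mean zero. With a single predictor, and no moment assumptions, I prove
\begin{equation}\label{main1}
\widehat T_n\dto N(0,1)\quad\Longleftrightarrow\quad X_1\in\N\ \text{ and }\ X_1U_1\in\N_0 .
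\end{equation}
The result extends to regressions with an intercept and other controls, under a moment condition on the cross products with the controls. For any number of predictors, again with no moment assumptions,
\begin{equation}\label{main2}
Q_n\dto\chi_k^2\quad\Longleftrightarrow\quad X_1U_1\in\N_0 .
\end{equation}
Finally, if $\E[U_1|X_1]=0$, then $Q_n$ and $W_n$ are both asymptotically $\chi^2_k$ if and only if $X_1U_1\in\N_0$ and an explicit measure of leverage vanishes.

Setting $X_1=1$ in (\ref{main1}) gives the theorem of Gin\'{e}, G\"{o}tze and Mason (1997) on Student's statistic. Result (\ref{main2}) is its vector version. To my knowledge the necessity half of (\ref{main2}) has been open without symmetry or similar restrictions.

Section \ref{s:lit} explains the difficulty in the scalar case and reviews earlier work. Section \ref{s:class} sets out the assumptions and the class $\N$. Section \ref{s:score} treats $Q_n$, and Section \ref{s:resid} treats $\widehat T_n$ and $W_n$. Section \ref{s:conc} concludes and says what is left open. The proofs are in the Appendix.

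\section{Why necessity is delicate and the literature}\label{s:lit}

Take one predictor and no intercept. Define the leverages, their sum of squares and the self-normalized score,
\[
h_j=\frac{X_j^2}{M_n},\qquad H_n=\sum_{j=1}^nh_j^2,\qquad R_n=\frac{S_n}{\Omega_n^{1/2}} .
\]
As $X_j\widehat U_j=\xi_j-h_jS_n$,
\begin{equation}\label{ratio}
\widehat T_n=\frac{S_n}{\{\sum_j(\xi_j-h_jS_n)^2\}^{1/2}}
=\frac{R_n}{\{1-2R_n\sum_jh_j\xi_j/\Omega_n^{1/2}+R_n^2H_n\}^{1/2}} .
\end{equation}
I make six points around this formula.

\subsection{Ways the $t$-ratio can fail}

First, sufficiency is easy. If $R_n\dto N(0,1)$ and $H_n\pto0$, then (\ref{ratio}) is asymptotically normal. Fourth moments play no role, and I claim no novelty for this direction.

Second, extreme observations pull in opposite directions. One which is extreme in both $X_j$ and $\xi_j$ is fitted almost perfectly, and makes $|\widehat T_n|$ large. One which is extreme only in $X_j$ raises $H_n$, and makes $|\widehat T_n|$ small. Those which are extreme only in $\xi_j$ distort $R_n$, and inflate its second moment if they are skewed. The joint law of $(X_1,U_1)$ is free, and its tails need not vary regularly. A proof of necessity must show that these effects never cancel.

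\subsection{Relating the results to earlier work}

Third, for a sample mean the problem was posed by Logan, Mallows, Rice and Shepp (1973) and solved by Gin\'{e}, G\"{o}tze and Mason (1997). Chistyakov and G\"{o}tze (2004) then found all the possible limits. In that setting $h_j=1/n$, so leverage does not arise. I borrow the plan of Gin\'{e}, G\"{o}tze and Mason: show that the moments of $R_n$ converge, then compare the second with the fourth.

Fourth, for vectors the sufficiency in (\ref{main2}) follows from Hahn and Klass (1980) and Maller (1993); see also Vu, Maller and Klass (1996). Gin\'{e} and G\"{o}tze (2004) proved the converse for symmetric vectors, and Martsynyuk (2013) proved it under a different restriction on the law. The new step here is that an off-diagonal entry of a projection matrix is a positive definite kernel in its two observations. Matching the mean of the $\chi_k^2$ law then forces as much symmetry as the argument needs.

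Fifth, in regression, Cs\"{o}rg\H{o} and Martsynyuk (2011) give limit theorems for self-normalized least squares with possibly infinite variances, and Mikosch and de Vries (2013) study the tails of the estimator. Chiang, Sasaki and Wang (2023) give a necessary and sufficient condition for cluster robust inference. They assume that the score is attracted to a stable law and that $M_n/n$ converges. Result (\ref{main1}) assumes neither.

\subsection{Comparing least squares to the Cauchy estimator}

Sixth, weighted least squares is least squares on rescaled data, so it is covered too. The scalar version of Shephard's proposal is the Cauchy estimator $\sum_j\mathrm{sign}(X_j)Y_j/\sum_j|X_j|$. It comes from dividing $X_j$ and $Y_j$ by $|X_j|^{1/2}$. Its robust standard error, without his clipping of residuals, is $(\sum_j\widehat U_j^2)^{1/2}/\sum_j|X_j|$, using its own residuals. If $\Pr(X_1=0)=0$, then (\ref{main1}) says that its $t$-ratio is asymptotically standard normal if and only if
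\[
|X_1|^{1/2}\in\N\quad\text{and}\quad \mathrm{sign}(X_1)U_1\in\N_0 .
\]

\begin{example}\label{ex}
Let $X_1\sim t_\nu$ and $U_1=(1+X_1^2)^{\kappa/2}\varepsilon_1$, where $\kappa\ge0$ and $\varepsilon_1\sim N(0,1)$ is independent of $X_1$. The tail of $|X_1U_1|$ is of order $x^{-\nu/(1+\kappa)}$ and, for $\kappa>0$, that of $|U_1|$ is of order $x^{-\nu/\kappa}$. Hence the $t$-ratio is asymptotically standard normal exactly when
\[
\nu\ge2(1+\kappa)\quad\text{for least squares},\qquad \nu\ge\max(1,2\kappa)\quad\text{for the Cauchy estimator}.
\]
\end{example}

So four is the true threshold for least squares when volatility grows in proportion to the predictor, $\kappa=1$. Under homoskedasticity the threshold is two. The Cauchy estimator halves the threshold or better, and needs no clipping to do so.

\section{Assumptions and the class $\N$}\label{s:class}

Call a random vector ``full'' if no proper linear subspace contains it with probability one. The following is maintained throughout.

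\begin{assumption}[Sampling]\
\begin{enumerate}
\item[A1.] The pairs $(X_j,Y_j)$ are i.i.d., with a law which does not depend on $n$.
\item[A2.] The score $\xi_1$ is full.
\end{enumerate}
\end{assumption}

A2 implies that $X_1$ is full. In $Q_n$ and in leverages, a singular matrix is given its Moore--Penrose inverse. I set $W_n=\infty$ if $M_n$ or $\widehat\Omega_n$ is singular. Scalar ratios follow $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x$. Norms are Euclidean.

\begin{definition}
A full random vector $\zeta$ belongs to $\N$ if
\begin{equation}\label{N}
\lim_{x\to\infty}\ \sup_{\|c\|=1}\ \frac{x^2\Pr(|c\T\zeta|>x)}{\E\min\{(c\T\zeta)^2,x^2\}}=0 .
\end{equation}
It belongs to $\N_0$ if also $\E\zeta=0$.
\end{definition}

A finite second moment implies (\ref{N}). In the other direction, if $\ell(x)$ is the denominator, then the ratio is $x\ell'(x)/\{2\ell(x)\}$. So $\ell$ grows more slowly than any power, and all moments of order below two exist. The role of $\N_0$ comes from the following published result.

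\begin{theorem}[Hahn and Klass, 1980]\label{t:hk}
Let $\zeta_j$ be i.i.d., full and of mean zero. There are nonrandom matrices $B_n$ with $B_n\sum_{j\le n}\zeta_j\dto N(0,I)$ if and only if $\zeta_1\in\N$.
\end{theorem}

I need two known consequences (see O'Brien, 1980, and Maller, 1993).

\begin{lemma}\label{l:clt}
Let $\zeta_1\in\N_0$ and $\eta_j=B_n\zeta_j$. For some $\epsilon_n\to0$,
\[
n\E[\eta_1\eta_1\T1_{\|\eta_1\|\le\epsilon_n}]\to I,\qquad n\E[\|\eta_1\|1_{\|\eta_1\|>\epsilon_n}]\to0 .
\]
Consequently $\max_j\|\eta_j\|\pto0$ and $\sum_j\eta_j\eta_j\T\pto I$.
\end{lemma}

\begin{lemma}\label{l:lev}
Let $\zeta_j$ be i.i.d.\ and full. Then $\max_j\zeta_j\T(\sum_{i\le n}\zeta_i\zeta_i\T)^{-1}\zeta_j\pto0$ if and only if $\zeta_1\in\N$.
\end{lemma}

\textbf{Proof.} Short proofs are in Section \ref{a:lem}.

\section{Inference with the null imposed}\label{s:score}

\begin{theorem}\label{t:score}
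Under A1--A2 the following are equivalent.
\begin{enumerate}
\item[(a)] $Q_n\dto\chi_k^2$.
\item[(b)] $\limsup_n\Pr(Q_n>x)\le\Pr(\chi_k^2>x)$ for every $x>0$.
\item[(c)] $\xi_1\in\N_0$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Section \ref{a:score}.

Part (b) shows that thick tails cannot make the test merely conservative. Outside $\N_0$ there is a nominal level at which it over-rejects along a sequence of sample sizes. That level need not be a conventional one.

The proof uses only that the $\xi_j$ are i.i.d.\ and full. It therefore applies to any vector of moment conditions, for example the robust Anderson--Rubin statistic in instrumental variables. It also applies to a mean.

\begin{corollary}
Let $\xi_j$ be i.i.d.\ and full, with sample mean $\overline\xi$ and sample covariance matrix $C_n$. Hotelling's statistic $n\overline\xi{}\T C_n^{-1}\overline\xi$ is asymptotically $\chi_k^2$ if and only if $\xi_1\in\N_0$. In particular, $\sqrt n\,C_n^{-1/2}\overline\xi\dto N(0,I)$ implies $\xi_1\in\N_0$, whichever square root is used.
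\end{corollary}

\textbf{Proof.} Hotelling's statistic, taken to be infinite if $C_n$ is singular, equals $(n-1)Q_n/(n-Q_n)$ when $\Omega_n$ is invertible. It is also the squared length of the Student vector. QED.

\section{Inference using estimated residuals}\label{s:resid}

\subsection{A single coefficient}

Split $X_j=(D_j\T,Z_j)\T$, where the scalar $Z_j$ is the predictor of interest and $D_j$ holds the controls.

\begin{assumption}[Controls]\
\begin{enumerate}
\item[B1.] $\E\|D_1\|^2$ and $\E\|D_1Z_1\|$ are finite, and $\E[D_1U_1]=0$. Write
\[
\widetilde Z_j=Z_j-D_j\T\{\E[D_1D_1\T]\}^{-1}\E[D_1Z_1].
\]
\item[B2.] $\E\|D_1U_1\|^a$ and $\E\|D_1\widetilde Z_1\|^b$ are finite for some $a,b\in[1,2]$ with $1/a+1/b=3/2$.
\end{enumerate}
If there are no controls, B1--B2 are void and $\widetilde Z_j=Z_j$.
\end{assumption}

When the only control is an intercept, $(a,b)=(2,1)$ asks that $\E|Z_1|<\infty$, $\E U_1=0$ and $\E U_1^2<\infty$. These hold under the conditions Shephard (2020) uses for his own estimator. The choice $a=b=4/3$ covers any multiple regression with $\E[D_1U_1]=0$ in which all the variables have $8/3$ moments.

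\begin{theorem}\label{t:t}
Under A1--A2 and B1--B2,
\[
\widehat T_n\dto N(0,1)\quad\Longleftrightarrow\quad \widetilde Z_1\in\N\ \text{ and }\ \widetilde Z_1U_1\in\N_0 .
\]
\end{theorem}

\textbf{Proof.} See Section \ref{a:t}.

Exogeneity of $Z_1$ is not assumed. That $\E[\widetilde Z_1U_1]$ exists and equals zero is part of the conclusion.

\begin{example}
(Continuing Example \ref{ex}) Add an intercept and take $\kappa=0$ and $\nu>1$. Up to location and scale this is the simulation design in Shephard (2020), where the least squares $t$-ratio is said not to be asymptotically normal for $\nu<4$. Theorem \ref{t:t} puts the boundary at $\nu=2$. The poor results he reports at $\nu=2.4$ therefore reflect slow convergence. The largest leverage there is of order $n^{2/\nu-1}=n^{-1/6}$.
\end{example}

\subsection{All the coefficients}

In several dimensions, a noisy estimate of one coefficient can contaminate the residuals used for another. The relevant measure of leverage is
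\[
L_n=\sum_{j=1}^n\big(X_j\T\Omega_n^{-1}X_j\big)\big(X_j\T M_n^{-1}\Omega_nM_n^{-1}X_j\big).
\]
With $h_j=X_j\T M_n^{-1}X_j$ and $\Omega_n$ invertible, Cauchy--Schwarz gives $L_n\ge\sum_jh_j^2$, with equality when $k=1$.

\begin{theorem}\label{t:wald}
Assume A1--A2 and $\E[U_1|X_1]=0$. If $\xi_1\in\N_0$, then $W_n\le Q_n+o_p(1)$, and $W_n\dto\chi_k^2$ if and only if $L_n\pto0$. Hence
\[
Q_n\dto\chi_k^2\ \text{ and }\ W_n\dto\chi_k^2\quad\Longleftrightarrow\quad \xi_1\in\N_0\ \text{ and }\ L_n\pto0 .
\]
\end{theorem}

\textbf{Proof.} See Section \ref{a:wald}.

\begin{remark}
Once the score is in $\N_0$, leverage can only make the Wald test conservative in the limit, however thick the tails of the predictors. If $X_1$ and $\xi_1$ have second moments, then $L_n=O_p(n^{-2})\sum_j\|X_j\|^4\pto0$ automatically.
\end{remark}

In two leading cases the Wald statistic can be characterized without reference to $Q_n$.

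\begin{theorem}\label{t:alone}
Assume A1--A2.
\begin{enumerate}
\item[(a)] Suppose $\E\xi_1=0$, and that $\E\|\xi_1\|^a$ and $\E\|X_1\|^{2b}$ are finite for some $a,b\in[1,2]$ with $1/a+1/b=3/2$. Then $W_n\dto\chi_k^2$ if and only if $\xi_1\in\N$.
\item[(b)] Suppose $\E[U_1|X_1]=0$, that $\E[U_1^2|X_1]$ is bounded away from zero and that $\E[U_1^4|X_1]$ is bounded. Then $W_n\dto\chi_k^2$ if and only if $X_1\in\N$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Section \ref{a:alone}.

\section{Conclusions}\label{s:conc}

For i.i.d.\ data, the robust $t$-ratio needs slightly less than two moments from the predictor and slightly less than two from the score. No accident of the joint law lets it manage with less. Fourth moments of the predictor matter only when heteroskedasticity brings them into the score.

This locates the concern raised by Shephard (2020). For returns with a tail index between two and four, the asymptotic validity of least squares inference turns on how fast residual volatility grows with the size of the market move. If it grows proportionally, as in Example \ref{ex} with $\kappa=1$, the least squares $t$-ratio fails and the Cauchy one does not.

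The results are asymptotic and do not cover dependent data. Two gaps also remain. The necessity in Theorem \ref{t:t} uses the sign of $\widehat T_n$, and I have not derived it from $\widehat T_n^2\dto\chi_1^2$ alone. Outside the cases of Theorem \ref{t:alone}, I have not ruled out a law for which $W_n$ is asymptotically $\chi_k^2$ while $Q_n$ is not.

\section{Appendix}

The letter $C$ denotes finite constants which do not depend on $n$ and may change from line to line.

\subsection{Proof of Lemmas \ref{l:clt} and \ref{l:lev}}\label{a:lem}

\emph{Lemma \ref{l:clt}.} The $\eta_j$ are i.i.d.\ for each $n$ and their sums converge in law. So $\eta_1\pto0$, and $B_n\to0$ by fullness. The classical criterion for normal convergence of null arrays (Kallenberg, 2002, Theorem 5.15), applied to linear combinations, gives for each $\epsilon>0$
\[
n\Pr(\|\eta_1\|>\epsilon)\to0,\qquad n\E[\eta_1\eta_1\T1_{\|\eta_1\|\le\epsilon}]\to I .
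\]
Let $\eta$ be a coordinate of $\eta_1$ and $\ell(x)=\E\min(\eta^2,x^2)$, so $n\ell(1)\to1$. By (\ref{N}) and $B_n\to0$, there are $\delta_n\to0$ with $x^2\Pr(|\eta|>x)\le\delta_n\ell(x)$ for all $x\ge1$. As $\ell'(x)=2x\Pr(|\eta|>x)$, we get $\ell(x)\le\ell(1)x^{2\delta_n}$, and so
\[
n\int_1^\infty\Pr(|\eta|>x)\,\mathrm{d}x\le n\ell(1)\frac{\delta_n}{1-2\delta_n}\to0 .
\]
Thus both stated limits hold for each fixed $\epsilon$, and hence for some $\epsilon_n\to0$. The second limit makes the terms with $\|\eta_j\|>\epsilon_n$ negligible. The entries of the truncated sum $\sum_j\eta_j\eta_j\T1_{\|\eta_j\|\le\epsilon_n}$ have variance $O(\epsilon_n^2)$. This gives the consequences. QED.

\emph{Lemma \ref{l:lev}.} If $\zeta_1\in\N$, multiply the $\zeta_j$ by independent random signs and apply Lemma \ref{l:clt}.

If $\zeta_1\notin\N$, there are $\epsilon>0$ and a sequence of pairs $(x,c)$, with $x\to\infty$, for which the ratio in (\ref{N}) is at least $\epsilon$. Put $n=\lceil1/\Pr(|c\T\zeta_1|>x)\rceil$, which tends to infinity. With probability at least $1-1/e$, some $|c\T\zeta_j|$ exceeds $x$. With probability at least $3/4$, $\sum_j\min\{(c\T\zeta_j)^2/x^2,1\}\le8/\epsilon$. When both occur,
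\[
\frac{\max_j(c\T\zeta_j)^2}{\sum_j(c\T\zeta_j)^2}\ge\frac{\epsilon}{8},
\]
and the left hand side is a lower bound for the largest leverage. QED.

\subsection{Proof of Theorem \ref{t:score}}\label{a:score}

Theorem \ref{t:hk} and Lemma \ref{l:clt} show that (c) implies (a), and (a) implies (b). It remains to prove that (b) implies (c).

Let $P$ be the $n\times n$ projection matrix with entries $P_{ij}=\xi_i\T\Omega_n^{-1}\xi_j$, and put $v_j=\sum_iP_{ij}=\xi_j\T\Omega_n^{-1}S_n$. Then
\begin{equation}\label{v}
\sum_jv_j=\sum_jv_j^2=Q_n\le n .
\end{equation}

The first tool is a tail bound. Uniform integrability results of this kind appear in Gin\'{e}, G\"{o}tze and Mason (1997) and Gin\'{e} and G\"{o}tze (2004). Case (ii) is needed later.

\begin{lemma}\label{l:tail}
Suppose that (i) the sequence $Q_n$ is tight, or (ii) $k=1$ and both $\Pr(S_n>0)$ and $\Pr(S_n<0)$ tend to $1/2$. Then there is an integer $K$ such that $\Pr(Q_n\ge Km)\le4e^{-m/72}$ for all positive integers $n$ and $m$. So each moment of $Q_n$ is bounded in $n$.
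\end{lemma}

\textbf{Proof.} Take $K\ge128$. By (\ref{v}) we may assume $n\ge Km$. Form $m$ disjoint blocks of consecutive observations, each of size $b=\lfloor n/m\rfloor\ge K$.

Condition on the unordered sample, and suppose $Q_n\ge Km$. Each block $\mathcal{B}$ is then a uniformly random subset of size $b$. Put $\mu=bQ_n/n\ge K/2$. By (\ref{v}), $\sum_{\mathcal{B}}v_j$ has mean $\mu$ and variance at most $\mu$, while $\sum_{\mathcal{B}}v_j^2$ has mean $\mu$. Call a block good if
\[
\sum_{\mathcal{B}}v_j\ge\mu/2\quad\text{and}\quad\sum_{\mathcal{B}}v_j^2\le16\mu .
\]
A block fails to be good with probability at most $4/\mu+1/16\le1/8$. So, with conditional probability at least $1/2$, at least $3m/4$ blocks are good.

Each $v_j$ is the same linear function of $\xi_j$. Hence the score statistic computed from a good block is at least $(\sum_{\mathcal{B}}v_j)^2/\sum_{\mathcal{B}}v_j^2\ge K/128$. When $k=1$, the sum of the scores in a good block has the sign of $S_n$.

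Unconditionally the blocks are independent. In case (i) choose $K$ so that $\Pr(Q_b\ge K/128)\le2/3$ for all $b$. In case (ii) choose it so that $\Pr(S_b>0)$ and $\Pr(S_b<0)$ are at most $2/3$ for all $b\ge K$. By Hoeffding's inequality, a Binomial$(m,2/3)$ variable reaches $3m/4$ with probability at most $e^{-m/72}$. In either case $\frac12\Pr(Q_n\ge Km)\le2e^{-m/72}$. QED.

\medskip
Now assume (b). By A2, $\Omega_k$ is invertible with positive probability, so the probability that $\Omega_{n-1}$ is singular decays exponentially. All quantities below are bounded by a power of $n$. That event therefore adds $o(1)$ to each expectation, and I work on its complement.

\emph{Step 1: the mean.} Let $\mathcal{G}=\sigma(\xi_1,\dots,\xi_{n-1})$ and define
\[
s=\Omega_{n-1}^{-1/2}S_{n-1},\qquad y=\Omega_{n-1}^{-1/2}\xi_n,\qquad \alpha=(1+\|y\|^2)^{-1/2},\qquad w=\alpha y .
\]
Then $\|s\|^2=Q_{n-1}$ and $\|w\|<1$. Define $y',\alpha',w'$ in the same way from $\xi_{n+1}$, still using $\Omega_{n-1}$.

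For the $k\times2$ matrix $A=(y,y')$ we have $A\T(I+AA\T)^{-1}A=I-(I+A\T A)^{-1}$. Its off-diagonal entry is the entry $P_{n,n+1}$ for the sample of size $n+1$. So
\begin{align*}
P_{n,n+1}&=\frac{y\T y'}{(1+\|y\|^2)(1+\|y'\|^2)-(y\T y')^2}\\
&=\frac{\alpha\alpha'\,w\T w'}{1-(w\T w')^2}
=\sum_{m\text{ odd}}\big\langle\alpha w^{\otimes m},\alpha'(w')^{\otimes m}\big\rangle .
\end{align*}
The terms share a sign and their sum has modulus at most one, so we may integrate term by term. Given $\mathcal{G}$, the pairs $(\alpha,w)$ and $(\alpha',w')$ are i.i.d. Writing $\theta_m=n\E[\alpha w^{\otimes m}|\mathcal{G}]$,
\[
n^2\E[P_{n,n+1}|\mathcal{G}]=\sum_{m\text{ odd}}\|\theta_m\|^2 .
\]
The projection has trace $k$, so exchangeability gives
\begin{equation}\label{mean}
\E Q_{n+1}=k+n(n+1)\E P_{n,n+1}+o(1)\ \ge\ k+\E\|\theta_1\|^2+\E\|\theta_3\|^2+o(1).
\end{equation}

By (b), $Q_n$ is tight. Lemma \ref{l:tail} then shows that its moments converge along any weakly convergent subsequence. Any such limit is stochastically no larger than $\chi_k^2$ by (b), and has mean at least $k$ by (\ref{mean}). It must be $\chi_k^2$. Hence
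\begin{equation}\label{mom}
\E Q_n\to k,\qquad \E[(Q_n-k)Q_n]\to2k,\qquad \E\|\theta_1\|^2+\E\|\theta_3\|^2\to0 .
\end{equation}

\emph{Step 2: the variance.} Return to the sample of size $n$. Put $d_j=v_j-P_{jj}$, so $\sum_jd_j=Q_n-k$. Since $(I+yy\T)^{-1}=I-ww\T$,
\[
P_{nn}=\|w\|^2,\qquad d_n=\alpha w\T s,\qquad Q_n=\|s\|^2-(w\T s)^2+P_{nn}+2d_n .
\]
Integrating over $\xi_n$ gives
\begin{align*}
n\E[d_n\|s\|^2|\mathcal{G}]&=\|s\|^2\theta_1\T s,\\
n\E[d_n(w\T s)^2|\mathcal{G}]&=\langle\theta_3,s^{\otimes3}\rangle,\\
n\E[d_nP_{nn}|\mathcal{G}]&=\langle\theta_3,s\otimes I\rangle .
\end{align*}
All three have expectations tending to zero, by Cauchy--Schwarz, (\ref{mom}) and the boundedness of $\E\|s\|^6$. By exchangeability,
\[
\E[(Q_n-k)Q_n]=n\E[d_nQ_n]+o(1)=2\E\sum_jd_j^2+o(1).
\]
Also (\ref{v}) gives $\sum_jd_j^2=Q_n-2\sum_jd_jP_{jj}-\sum_jP_{jj}^2$, and we have just seen that $\E\sum_jd_jP_{jj}\to0$. Therefore
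\[
\E[(Q_n-k)Q_n]=2k-2\E\sum_jP_{jj}^2+o(1).
\]
Comparing with (\ref{mom}), $\max_jP_{jj}\pto0$. Lemma \ref{l:lev} gives $\xi_1\in\N$.

\emph{Step 3: centering.} Now $\E\|\xi_1\|<\infty$, so $\sum_j\|\xi_j\|^2=o_p(n^2)$. If $\E\xi_1\ne0$, then $Q_n\ge\|S_n\|^2/\sum_j\|\xi_j\|^2\pto\infty$, contradicting (b). QED.

\subsection{Proof of Theorem \ref{t:t}}\label{a:t}

The key preliminary says that a self-normalized sum which is asymptotically centered cannot be overdispersed. Laplace transform formulas like (\ref{lap1}) and (\ref{lap2}) are standard in this literature; see also Mason and Zinn (2005).

\begin{lemma}\label{l:taub}
Let $\xi_j$ be i.i.d.\ scalars, not almost surely zero, and $R_n=S_n/\Omega_n^{1/2}$. If $\sup_n\E R_n^2<\infty$ and $\E R_n\to0$, then $\E R_n^2\to1$.
\end{lemma}

\textbf{Proof.} For $r>0$ put
\[
\psi(r)=\E[1-e^{-r^2\xi_1^2}],\qquad g(r)=\E[r\xi_1e^{-r^2\xi_1^2}],\qquad f(r)=2\E[(r\xi_1)^3e^{-r^2\xi_1^2}].
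\]
Use $\Omega^{-1/2}=2\pi^{-1/2}\int_0^\infty e^{-r^2\Omega}\mathrm{d}r$ and $\Omega^{-1}=2\int_0^\infty re^{-r^2\Omega}\mathrm{d}r$. Fubini's theorem applies because $\xi_j^2\le\Omega_n$, and gives
\begin{align}
\E R_n&=\frac{2n}{\sqrt\pi}\int_0^\infty g\,(1-\psi)^{n-1}\frac{\mathrm{d}r}{r},\label{lap1}\\
\E R_n^2&=\Pr(\Omega_n>0)+2n(n-1)\int_0^\infty g^2(1-\psi)^{n-2}\frac{\mathrm{d}r}{r}.\label{lap2}
\end{align}

\emph{Bounds on $g$.} The function $\psi$ is strictly increasing, concave in $r^2$ and zero at the origin. Differentiation and the inequality $|x|^3\le C(e^{3x^2/4}-1)$ give
\begin{equation}\label{ode}
\{g(r)/r\}'=-f(r)/r^2,\qquad |f(r)|\le C\{\psi(r)-\psi(r/2)\}.
\end{equation}
So $|g(r)|\le2|g(u)|+C\psi(r)$ for $u\in[r/2,r]$. If $\psi(r)\le1/2$, take $n=\lceil1/\psi(r)\rceil$ in (\ref{lap2}) to get $\int_{r/2}^rg(u)^2\mathrm{d}u/u\le C\psi(r)^2$. Hence $|g(r)|\le C\psi(r)$. This also holds when $\psi(r)>1/2$, since $|g|\le1$. Integrating (\ref{ode}) twice,
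\begin{equation}\label{tv}
\int_0^r|g(u)|\frac{\mathrm{d}u}{u}\le|g(r)|+\int_0^r|f(u)|\frac{\mathrm{d}u}{u}\le C\psi(r).
\end{equation}

\emph{Using the centering.} Let $\mu_n$ be the image of the signed measure $ng(r)\mathrm{d}r/r$ under $r\mapsto x=n\psi(r)$. By (\ref{tv}), $|\mu_n|([0,x])\le Cx$. Apply (\ref{lap1}) with sample size $mn$, for a fixed positive integer $m$. On $[0,n]$, $(1-x/n)^{mn-1}$ is at most $e^{-mx/2}$ for $n\ge2$, and it tends to $e^{-mx}$ locally uniformly. So $\int e^{-mx}\mathrm{d}\mu_n\to0$. The measures $e^{-x}\mathrm{d}\mu_n$ have bounded total variation, and polynomials in $e^{-x}$ are dense in $C[0,\infty]$. Therefore
\begin{equation}\label{vague}
\int\varphi\,\mathrm{d}\mu_n\to0\quad\text{for every continuous $\varphi$ with compact support}.
\end{equation}

\emph{The ratio $g(r)/\psi(r)$ tends to zero as $r\to0$.} Suppose instead that it stays away from zero along $r_i\to0$. Put $n_i=\lceil1/\psi(r_i)\rceil$ and
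\[
\Psi_i(u)=n_i\psi(r_iu),\qquad \Gamma_i(u)=n_ig(r_iu),\qquad u>0 .
\]
By concavity $\Psi_i(u)\le2\max(1,u^2)$ and $u\Psi_i'(u)\le2\Psi_i(u)$. Also $|\Gamma_i|+|u\Gamma_i'|\le C\Psi_i$. Along a subsequence, then, $\Psi_i\to\Psi$ and $\Gamma_i\to\Gamma$ locally uniformly on $(0,\infty)$, with $|\Gamma|\le C\Psi$ and $\Gamma(1)\ne0$.

The functions $\lambda\mapsto\Psi_i(\sqrt\lambda)$ are holomorphic on $\mathrm{Re}\,\lambda>0$. They are locally bounded there uniformly in $i$, as $|1-e^{-\lambda x}|\le C(1+|\lambda|)(1-e^{-x})$ for $x\ge0$. By Montel's theorem $\Psi$ is analytic, so it is either strictly increasing or constant.

Suppose $\Psi$ is strictly increasing, and take $\varphi$ supported in an interval $(\Psi(u_1),\Psi(u_2))$. Then $\int\varphi\,\mathrm{d}\mu_{n_i}=\int\varphi(\Psi_i)\Gamma_i\,\mathrm{d}u/u$, and for large $i$ only $u\in[u_1,u_2]$ contributes. By (\ref{vague}), $\int\varphi(\Psi)\Gamma\,\mathrm{d}u/u=0$ for all such $\varphi$, so $\Gamma=0$.

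Suppose $\Psi$ is constant. Then (\ref{ode}) shows that $\Gamma(u)/u$ is constant. As $\Gamma$ is bounded on $(0,\infty)$, again $\Gamma=0$. Both cases contradict $\Gamma(1)\ne0$.

\emph{Conclusion.} For $n\ge4$ the last term in (\ref{lap2}) is at most $2\int(|g|/\psi)\,xe^{-x/2}\,\mathrm{d}|\mu_n|(x)$, where $|g|/\psi$ is evaluated at $r=\psi^{-1}(x/n)$. This factor is bounded, and tends to zero uniformly for bounded $x$. So the integral tends to zero. QED.

\medskip
I will also use the Marcinkiewicz--Zygmund law. If $\zeta_j$ are i.i.d.\ with $\E\|\zeta_1\|^a<\infty$ and $1\le a\le2$, then
\begin{equation}\label{mz}
\Big\|\sum_{j\le n}(\zeta_j-\E\zeta_1)\Big\|+\Big(\sum_{j\le n}\|\zeta_j\|^2\Big)^{1/2}=O_p(n^{1/a}),
\end{equation}
and $O_p$ can be replaced by $o_p$ if $a<2$.

\emph{Step 0: removing the controls.} For the rest of this proof write $\xi_j=\widetilde Z_jU_j$ and $h_j=\widetilde Z_j^2/\sum_i\widetilde Z_i^2$. Let $\xi$ and $h$ be the corresponding $n$-vectors. Define $S_n$, $R_n$ and $H_n$ from them as in Section \ref{s:lit}, and put
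\[
T_n=S_n/\|\xi-hS_n\| .
\]
Let $\gamma_1$ and $\gamma_2$ be the least squares coefficients of $\widetilde Z_j$ and $U_j$ on $D_j$. Put $\check Z_j=\widetilde Z_j-D_j\T\gamma_1$ and $\check\xi_j=\check Z_j(U_j-D_j\T\gamma_2)$, with corresponding $\check S_n$ and $\check h$. By the Frisch--Waugh theorem, $\widehat T_n=\check S_n/\|\check\xi-\check h\check S_n\|$ with probability tending to one.

By (\ref{mz}), $\gamma_1=O_p(n^{1/b-1})$ and $\gamma_2=O_p(n^{1/a-1})$, and both are $o_p(1)$. At least one of $a,b$ is below two, and $1/a+1/b-1=1/2$. So
\[
\check S_n-S_n=-\gamma_1\T\sum_jD_jU_j=o_p(n^{1/2})
\]
and
\begin{align*}
\|\check\xi-\xi\|\le{}&\|\gamma_1\|\Big(\sum_j\|D_jU_j\|^2\Big)^{1/2}+\|\gamma_2\|\Big(\sum_j\|D_j\widetilde Z_j\|^2\Big)^{1/2}\\
&+\|\gamma_1\|\|\gamma_2\|\sum_j\|D_j\|^2=o_p(n^{1/2}).
\end{align*}
Both $\|\xi\|^2/n$ and $\sum_j\widetilde Z_j^2/n$ are bounded away from zero in probability. As $\sum_j(\check Z_j-\widetilde Z_j)^2=o_p(n)$, it follows that $\|\check h-h\|\pto0$.

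The numerators of $\widehat T_n$ and $T_n$ thus differ by $o_p(\|\xi\|+|S_n|)$, and so do the denominators. Moreover $|S_n|+\|\xi-hS_n\|\ge\max(|S_n|,\|\xi\|)$. Hence $\arctan\widehat T_n-\arctan T_n\pto0$, and it is enough to study $T_n$.

If $\widetilde Z_1\in\N$ and $\xi_1\in\N_0$, then $R_n\dto N(0,1)$ and $H_n\pto0$ by Theorem \ref{t:hk} and Lemmas \ref{l:clt} and \ref{l:lev}. So $T_n\dto N(0,1)$ by (\ref{ratio}).

For the converse assume $T_n\dto N(0,1)$. As $T_n$ has the sign of $S_n$, case (ii) of Lemma \ref{l:tail} shows that each moment of $R_n$ is bounded. Write $p_j=|\xi_j|/\|\xi\|$.

\emph{Step 1: no observation is extreme in both senses.} I claim that $J_n=\max_j\min(p_j,h_j)\pto0$. If not, there is an $\epsilon>0$ such that, along a subsequence, the event $\{J_n\ge\epsilon,\ |R_n|\le1/\epsilon\}$ has probability at least $\epsilon$. On that event let $j$ be the first index attaining $J_n$.

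Keep each observation independently with a small fixed probability $t$. Let $\sum'$ run over the kept indices other than $j$. Given the data,
\[
\E\,{\sum}'\xi_i^2+\E\Big({\sum}'\xi_i\Big)^2\le2t\|\xi\|^2+t^2(S_n-\xi_j)^2\le Ct\,\xi_j^2,\qquad
\E\,{\sum}'\widetilde Z_i^2\le Ct\,\widetilde Z_j^2,
\]
where $C$ depends only on $\epsilon$. By Markov's inequality, with conditional probability at least $t/2$ observation $j$ is kept and these bounds hold without the expectations, for a larger $C$.

In that case the two vectors $\xi/S$ and $h$, recomputed on the subsample, are both within $C\sqrt t$ of the $j$-th unit vector. The modulus of the subsample's $t$-ratio is the reciprocal of the distance between them, so it is at least $1/(C\sqrt t)$. But the subsample is an i.i.d.\ sample of Binomial$(n,t)$ size, so its $t$-ratio is asymptotically standard normal. Hence
\[
\Pr\{|N(0,1)|\ge1/(C\sqrt t)\}\ge\epsilon t/2,
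\]
which is false for small $t$. This proves the claim.

Splitting the sum according to whether $p_j\le J_n$ gives $\sum_jp_jh_j\le J_n+J_n^{1/2}$. So, using (\ref{ratio}),
\begin{equation}\label{approx}
\delta_n=\E\sum_jp_jh_j\to0,\qquad T_n=\frac{R_n}{(1+R_n^2H_n)^{1/2}}+o_p(1).
\end{equation}

\emph{Step 2: $R_n$ and $H_n$ are asymptotically independent.} Let $\phi$ be Lipschitz with compact support, and let $\chi$ be Lipschitz on $[0,1]$. Write $R_{-j}$ and $H_{-j}$ for the statistics without observation $j$. Then
\[
R_n=(1-p_j^2)^{1/2}R_{-j}\pm p_j,\qquad H_n=(1-h_j)^2H_{-j}+h_j^2 .
\]
So $|\phi(R_n)-\phi(R_{-j})|\le Cp_j$ and $|H_n-H_{-j}|\le2h_j$.

I use the telescoping device behind the Efron--Stein inequality, as in Chatterjee (2008). A superscript $(j)$ means that observations $1,\dots,j$ have been replaced by independent copies. Then
\[
\mathrm{Cov}\{\phi(R_n),\chi(H_n)\}=\sum_{j=1}^n\E\Big[\{\phi(R_n)-\phi(R_{-j})\}\{\chi(H_n^{(j-1)})-\chi(H_n^{(j)})\}\Big].
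\]
The term $\phi(R_{-j})$ may be inserted because swapping observation $j$ with its copy leaves it unchanged and reverses the sign of the second factor.

The $j$-th summand has modulus at most $C\E[p_j(h_j^{(j-1)}+h_j^{(j)})]$, which is at most $2C/n$. For a better bound put $l=n-j$, and note that dropping terms from the denominators can only increase $p_j$ and $h_j$. Keeping only the indices $j,\dots,n$ gives
\[
\E[p_jh_j^{(j-1)}]\le\delta_{l+1}/(l+1).
\]
For the other product, keep index $j$ and half of $j+1,\dots,n$ in $p_j$, and keep the copy of $j$ and the other half in $h_j^{(j)}$. The two factors become independent, so
\[
\E[p_jh_j^{(j)}]\le(2/l)^{3/2}.
\]
For any $\epsilon>0$, the summands with $l\ge\epsilon n$ total $o(1)$, and the others total at most $2C\epsilon+o(1)$. So the covariance tends to zero.

\emph{Step 3: the effects cannot cancel.} Let $(R,H)$ be any subsequential weak limit of $(R_n,H_n)$. Its components are independent by Step 2. By (\ref{approx}), $T=R/(1+R^2H)^{1/2}$ is standard normal. So $R\ne0$ almost surely and $T^{-2}=R^{-2}+H$. For $\lambda>0$ and either sign,
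\[
\E[1_{\pm T>0}\,e^{-\lambda/T^2}]=\E[1_{\pm R>0}\,e^{-\lambda/R^2}]\ \E[e^{-\lambda H}].
\]
The left hand side does not depend on the sign. By uniqueness of Laplace transforms, $R$ is symmetric.

This holds for every subsequential limit, so $\E R_n\to0$. Lemma \ref{l:taub} gives $\E R_n^2\to1$, and hence $\E R^2=1=\E T^2$. But $T^2\le R^2$, with strict inequality where $H>0$. So $H=0$ almost surely and $R=T$.

We have shown that $H_n\pto0$ and $R_n\dto N(0,1)$. Lemma \ref{l:lev} gives $\widetilde Z_1\in\N$, and Theorem \ref{t:score} with $k=1$ gives $\widetilde Z_1U_1\in\N_0$. QED.

\subsection{Proof of Theorem \ref{t:wald}}\label{a:wald}

Return to $\xi_j=X_jU_j$ and assume $\xi_1\in\N_0$. Take $\eta_j=B_n\xi_j$ as in Lemma \ref{l:clt}, and put $z=\sum_j\eta_j$. Split $\eta_j=\eta_j'+\eta_j''$, where
\[
\eta_j'=\eta_j1_{\|\eta_j\|\le\epsilon_n}-\E[\eta_j1_{\|\eta_j\|\le\epsilon_n}|X_j].
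\]
As $\E[\eta_j|X_j]=0$, Lemma \ref{l:clt} gives $\E\sum_j\|\eta_j''\|\to0$. It also gives $\sum_j\mathrm{Var}(\eta_j'|X_j)\pto I$, since the mean tends to $I$ and each summand has norm at most $\epsilon_n^2$. By Lindeberg's theorem, the conditional law of $z$ given the predictors tends to $N(0,I)$ in probability.

Put $u_j=B_nX_j$ and $w_j=(B_n\T)^{-1}M_n^{-1}X_j$, which depend only on the predictors. Then
\[
B_nX_j\widehat U_j=\eta_j-(w_j\T z)u_j,\qquad L=\sum_j\|u_j\|^2\|w_j\|^2=\{1+o_p(1)\}L_n .
\]
Let $F$ and $G$ be the $n\times k$ matrices with rows $\eta_j\T$ and $(w_j\T z)u_j\T$. Let $\Pi$ project $\mathbb{R}^n$ onto the span of the $k^2$ vectors $(X_{j,i}X_{j,l})_{j\le n}$. Then $\Pi G=G$.

Given the predictors, $\Pi$ is fixed and the $\eta_j'$ are independent, centered and bounded by $2\epsilon_n$. Their part of $\Pi F$ has expected squared norm at most $4k^2\epsilon_n^2$. The $\eta_j''$ are negligible, so $\Pi F\pto0$. As $F\T F\pto I$, uniformly in $c\in\mathbb{R}^k$,
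\[
\|(F-G)c\|^2=\|(I-\Pi)Fc\|^2+\|\Pi Fc-Gc\|^2=\{1+o_p(1)\}(\|c\|^2+\|Gc\|^2).
\]
The left hand side is $c\T B_n\widehat\Omega_nB_n\T c$. Hence $W_n=z\T(I+G\T G)^{-1}z+o_p(1)$, while $Q_n=\|z\|^2+o_p(1)$. So
\[
Q_n-W_n=\Delta+o_p(1),\qquad \Delta=z\T G\T G(I+G\T G)^{-1}z\ge0 .
\]
This proves $W_n\le Q_n+o_p(1)$. Comparing $\E\arctan W_n$ with $\E\arctan Q_n$ shows that $W_n\dto\chi_k^2$ if and only if $\Delta\pto0$.

Define the polynomial $\pi_n(x)=L^{-1}\sum_j(u_j\T x)^2(w_j\T x)^2$. Since $\|Gz\|^2=L\pi_n(z)$ and $\|G\|^2\le L\|z\|^2$,
\[
\frac{L\,\pi_n(z)}{1+L\|z\|^2}\le\Delta\le L\|z\|^4 .
\]
Now $\pi_n$ lies in the convex hull of the polynomials $(u\T x)^2(w\T x)^2$ with $\|u\|=\|w\|=1$. That set is compact and does not contain the zero polynomial. As $\pi_n$ depends only on the predictors, every subsequential limit of $(\pi_n,z)$ consists of a nonzero polynomial and an independent normal vector. So $\pi_n(z)$ is bounded away from zero in probability, and $\Delta\pto0$ if and only if $L\pto0$.

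The last statement of the theorem now follows from Theorem \ref{t:score}. QED.

\subsection{Proof of Theorem \ref{t:alone}}\label{a:alone}

(a) By (\ref{mz}),
\[
\Big(\sum_j\|X_j\widehat U_j-\xi_j\|^2\Big)^{1/2}\le\|\widehat\beta-\beta\|\Big(\sum_j\|X_j\|^4\Big)^{1/2}=o_p(n^{1/2}).
\]
By A2 the smallest eigenvalue of $\Omega_n/n$ is bounded away from zero in probability. So $W_n=\{1+o_p(1)\}Q_n$, and Theorem \ref{t:score} applies.

(b) If $X_1\in\N$, then $\sum_jh_j^2\pto0$ by Lemma \ref{l:lev}, and Eicker's argument applies conditionally on the predictors. Put $x_j=M_n^{-1/2}X_j$. The conditional variance of $\sum_jx_jU_j$ has eigenvalues bounded above and away from zero. Its fourth moment Lyapunov ratio is $O(\sum_jh_j^2)$, as is the conditional variance of each entry of $\sum_jU_j^2x_jx_j\T$. Finally,
\[
\sum_jh_j(\widehat U_j-U_j)^2\le\Big\|\sum_jx_jU_j\Big\|^2\sum_jh_j^2\pto0 .
\]
So $W_n\dto\chi_k^2$.

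If $X_1\notin\N$, there is an $\epsilon>0$ with $\Pr(\max_jh_j\ge\epsilon)\ge\epsilon$ along a subsequence. On that event choose $j$ and $c$, using only the predictors, with $(c\T X_j)^2\ge\epsilon\sum_i(c\T X_i)^2>0$. Keep each observation independently with probability $t$. By Markov's inequality, with conditional probability at least $t/2$ observation $j$ is kept and the subsample's hat matrix $(h_{il})$ has $1-h_{jj}\le2t/\epsilon$.

Work in such a subsample, conditionally on the predictors and the choice of subsample. Then $\E\widehat U_i^2\le C(1-h_{ii})$ and $\sum_{i\ne j}h_{ij}^2\le1-h_{jj}$. So $\widehat U_j^2$ and $X_j\T\widehat VX_j=\sum_ih_{ij}^2\widehat U_i^2$ both have mean at most $Ct$. By the Paley--Zygmund inequality, $\Pr(|U_j|\ge1/C)\ge1/C$. The subsample's Wald statistic satisfies
\[
W\ge\frac{\{X_j\T(\widehat\beta-\beta)\}^2}{X_j\T\widehat VX_j}=\frac{(U_j-\widehat U_j)^2}{X_j\T\widehat VX_j}.
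\]
For small $t$ it therefore exceeds $1/(Ct)$ with unconditional probability at least $t/C$, where $C$ does not depend on $t$. This is incompatible with a $\chi_k^2$ limit. QED.

\end{document}
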